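# Optimization Algorithm Synthesis with Non-Causal Multipliers: Exact Conditions and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherer, Ebenbauer and Holicki showed that a gradient algorithm or extremum controller can be designed together with a causal O'Shea–Zames–Falb multiplier by solving linear matrix inequalities (LMIs). We remove the causality restriction. Our synthesis condition is affine in each of the two Wiener–Hopf factors of the multiplier. It contains the causal result, makes anti-causal synthesis convex, and characterizes the best dimension-independent convergence rate of all linear time-invariant controllers. This rate can be approximated to any accuracy by an explicit finite list of LMIs whose length does not depend on the plant. We also prove that the joint search over both factors is NP-hard, even if the orders of controller and multiplier are unrestricted. For a first-order communication channel, anti-causal multipliers can square the largest condition number that causal synthesis is able to handle.

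## I. Introduction

A gradient algorithm is a linear time-invariant (LTI) system in feedback with the gradient of the objective. Its convergence rate can therefore be bounded with integral quadratic constraints (IQCs) [2]. Designing an algorithm is harder, because the linear system and the multiplier in the IQC must be found together.

Building on [3], [4], Scherer, Ebenbauer and Holicki [1, Theorem 8] turned this joint search into an LMI for general plants and *causal* O'Shea–Zames–Falb multipliers [8]. They left anti-causal multipliers open. Van Scoy and Bianchin [5] apply the causal result to time-varying objectives and note that no efficient search over general multipliers is known. Problems with several oracles are handled by local search or alternation in [6], and finite horizons are treated in [7].

The purpose of this paper is to solve the synthesis problem for the whole multiplier class. There are three main results.

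1. Theorem 5 gives a necessary and sufficient synthesis condition for two-sided multipliers. It is an LMI whenever one factor of the multiplier is fixed, and it determines the true optimal LTI rate.
2. Theorem 6 reduces the global search over both factors to finitely many LMIs, with an a priori accuracy guarantee.
3. Theorem 7 shows that the global search is NP-hard. Unlike the hardness of general bilinear matrix inequalities [14], this result concerns a single gradient nonlinearity and does not depend on how the problem is parametrized.

Several tools are borrowed. Youla parametrization and commutation are used as in [3], and Pick interpolation was applied to algorithm design in [13]. Non-causal multipliers for exponential rates appear in [9], [10]. Exactness of the multiplier test over all dimensions was proved for stability in [11] and, in interpolation form, for the rate of Nesterov's method in [12]. Theorem 4 adapts these analysis arguments to our setting.

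Sec. II states the design problem, and Secs. III and IV treat multipliers and analysis. The synthesis results are in Sec. V, followed by an example in Sec. VI and conclusions in Sec. VII. Proofs are collected in the appendix.

Transfer functions are written in the delay variable $\zeta$, and $\mathbb T$ is the unit circle. Let $\mathcal R$ be the ring of real rational functions without poles in $|\zeta|\le1$. We call $g\in\mathcal R$ strictly positive real (SPR) if $\operatorname{Re}g>0$ on $\mathbb T$, and hence on the closed disc. For a Laurent series $g$, the coefficient of $\zeta^j$ is $g_j$ or $[g]_j$. We put $g^\sim(\zeta)=g(1/\zeta)$ and $\|g\|_\rho=\sum_j|g_j|\rho^{-|j|}$. This norm is submultiplicative for $\rho\in(0,1]$.

## II. Algorithms and Extremum Controllers as Feedback Systems

### A. The Function Class

Fix $0<m<L$ and put $\kappa=L/m$. Let $\mathcal S^0_{m,L}$ consist of all $L$-smooth, $m$-strongly convex $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and $\nabla f(0)=0$. If the loop contains an integrator, placing the minimizer at the origin is no restriction [1, Sec. II]. To points $z_t$ and gradients $w_t$ we associate
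$$p_t=Lz_t-w_t,\qquad q_t=w_t-mz_t .$$
The next lemma is the interpolation theorem [15, Theorem 4] in the variables of [1, Lemma 2], with the origin added to the data.

**Lemma 1.** *Finitely many pairs $(z_t,w_t)$ satisfy $w_t=\nabla f(z_t)$ for some $f\in\mathcal S^0_{m,L}$ iff there are real numbers $V_t$ with*
$$0\le V_s\le q_s^\top p_s,\qquad V_s-V_t\le q_s^\top(p_s-p_t)\qquad\text{for all }s,t.\tag{1}$$

### B. The Design Problem

As in [1], the plant is
$$x_{t+1}=Ax_t+B_ww_t+Bu_t,\quad z_t=C_zx_t+D_zu_t,\quad y_t=Cx_t,\tag{2}$$
with $A\in\mathbb R^{n\times n}$ and scalar $w,z$. We allow $u$ and $y$ to have any number of components. A controller is a finite-dimensional LTI system from $y$ to $u$. It yields a closed loop
$$\xi_{t+1}=\mathcal A\xi_t+\mathcal Bw_t,\qquad z_t=\mathcal C\xi_t,\qquad w_t=\nabla f(z_t),\tag{3}$$
where every matrix acts through its Kronecker product with $I_d$.

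**Definition 2.** *A controller achieves the rate $\rho>0$ if there is a constant $c$ such that $\|\xi_t\|\le c\rho^t\|\xi_0\|$ for all $d$, all $f\in\mathcal S^0_{m,L}$ and all trajectories of (3). The infimum of the achievable rates over all controllers is $\rho_*$.*

For $\rho\in(0,1]$ let
$$\mathcal A_\rho=\rho^{-1}(\mathcal A+m\mathcal B\mathcal C),\qquad G_\rho(\zeta)=1-(L-m)\rho^{-1}\zeta\,\mathcal C(I-\zeta\mathcal A_\rho)^{-1}\mathcal B .$$
Then $G_\rho$ is the transfer function from $\bar q_t=\rho^{-t}q_t$ to $-\bar p_t=-\rho^{-t}p_t$.

## III. Non-Causal Multipliers and Their Factors

Let $\mathcal M_\rho$ be the set of real Laurent series $\Pi=\sum_{j\in\mathbb Z}\pi_j\zeta^j$ with
$$\pi_j\le0\ \ (j\ne0),\qquad \Pi(\rho)>0,\qquad\Pi(1/\rho)>0 .$$
Such a series is concave on $[\rho,1/\rho]$, so $\mathcal M_\rho$ grows with $\rho$. The members with exponents in $[-k,l]$ form the set $\mathcal M_\rho^{k,l}$.

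Let $\mathcal F_\rho$ be the set of rational members without negative exponents. They have no zeros or poles in $|\zeta|\le1/\rho$. The causal filters of [1] belong to $\mathcal F_\rho$.

A pair $\lambda,\nu\in\mathcal F_\rho$ is *admissible for $\rho$* if $\lambda\nu^\sim\in\mathcal M_\rho$. This amounts to
$$\sum_i\lambda_{i+j}\nu_i\le0\qquad\text{for all }j\neq0.\tag{4}$$
Condition (4) is linear in each factor and holds automatically if one factor equals $1$.

**Lemma 3.**

*(a) Every $\Pi\in\mathcal M^{k,l}_\rho$ equals $\lambda\nu^\sim$ for an admissible pair of polynomials with $\deg\lambda\le l$, $\deg\nu\le k$, $\nu_0=1$ and $\lambda_0\le\pi_0$.*

*(b) If $(\lambda,\nu)$ is admissible for $\rho$ and $0<r\le1$, then $(\lambda(r\,\cdot),\nu(r\,\cdot))$ is admissible for $r\rho$.*

Part (a) is the classical Wiener–Hopf factorization of a random walk [16]. Condition (4) is a discrete version of Vigon's compatibility condition for such factors [17].

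## IV. Exact Robust Stability Analysis

We say that $\Pi\in\mathcal M_\rho$ *certifies* a controller at the rate $\rho$ if
$$\mathcal A_\rho\text{ is Schur}\qquad\text{and}\qquad\operatorname{Re}(\Pi G_\rho)>0\text{ on }\mathbb T.\tag{5}$$
For the causal filters of [1], the KYP lemma shows that (5) is equivalent to the hypothesis of [1, Theorem 7].

**Theorem 4.** *Let $\rho\in(0,1]$.*

*(a) A controller which is certified at the rate $\rho$ achieves this rate.*

*(b) A controller which achieves some rate below $\rho$ is certified at the rate $\rho$ by a Laurent polynomial.*

Part (b) fails for causal multipliers, even after optimizing over the controller (Sec. VI).

## V. Algorithm Synthesis

### A. Elimination of the Controller

Fix $\rho\in(0,1]$ and put $\tilde A=\rho^{-1}(A+mB_wC_z)$, $\tilde B=\rho^{-1}(B+mB_wD_z)$. Suppose that $(\tilde A,\tilde B)$ is stabilizable and $(\tilde A,C)$ is detectable. Otherwise (5) cannot hold, and we regard the conditions below as infeasible.

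By the Youla parametrization [18], the controllers which render $\mathcal A_\rho$ Schur produce exactly the functions
$$G_\rho=\tau+T_2QT_3,\qquad Q\text{ a matrix over }\mathcal R.$$
Here $\tau\in\mathcal R$, the row $T_2$ and the column $T_3$ have stable realizations of order $n$, and $T_3(0)=0$.

The products $T_2QT_3$ form an ideal of $\mathcal R$. We assume that it is nonzero, since otherwise $G_\rho$ is fixed and only an analysis problem remains. The ideal then equals $\beta\mathcal R$ for a monic polynomial $\beta$ with $1\le\deg\beta\le2n$ and all zeros in the closed disc.

Let $J$ be the companion matrix of $\beta$, let $(J,e)$ be a controllable single-input pair, and set $\Theta=\tau(J)$. The attainable functions are the $G_\rho\in\mathcal R$ with
$$G_\rho(J)=\Theta.\tag{6}$$

**Theorem 5.** *Let $(\lambda,\nu)$ be admissible for $\rho$, and put $v_\lambda=\Theta\lambda(J)e$ and $v_\nu=\nu(J)e$. Some controller is certified by $\lambda\nu^\sim$ at the rate $\rho$ iff there is a symmetric $Y$ with*
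$$Y\succ0,\qquad JYJ^\top-Y+v_\lambda v_\nu^\top+v_\nu v_\lambda^\top\succ0.\tag{7}$$
*Moreover, (7) is solvable with an admissible pair of polynomials if $\rho>\rho_*$, and with no admissible pair if $\rho<\rho_*$.*

A controller is obtained explicitly. With $R=Y^{1/2}$, $v_\pm=(v_\nu\pm v_\lambda)/\sqrt2$ and the pseudo-inverse $(\cdot)^\dagger$, define
$$K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix}=\begin{pmatrix}JR&v_+\end{pmatrix}^\dagger\begin{pmatrix}R&v_-\end{pmatrix},$$
$$S(\zeta)=K_{22}+\zeta K_{21}(I-\zeta K_{11})^{-1}K_{12},\qquad G_\rho=\frac{\nu}{\lambda}\,\frac{1-S}{1+S}.\tag{8}$$
Any Youla parameter with $T_2QT_3=G_\rho-\tau$ then gives a certified controller.

Since (4) and (7) are affine in $(\lambda,Y)$ and also in $(\nu,Y)$, Theorem 5 provides three convex design problems.

- *Causal multipliers.* Take $\nu=1$ and let $\lambda$ range over the linearly parametrized filters of [1, Lemma 6]. This LMI is equivalent to those in [1, Theorem 8]. It needs neither a scalar control input nor a separation of the filter poles from the poles and zeros of the plant.
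- *Anti-causal multipliers.* Take $\lambda=1$ and let $\nu$ range over the same filters. The joint design is again a single LMI.
- *Two-sided multipliers.* Fix one polynomial factor and search over all polynomials of a given degree for the other.

If $J$ is Schur, (7) is feasible iff the solution $Y_0$ of
$$Y_0-JY_0J^\top=v_\lambda v_\nu^\top+v_\nu v_\lambda^\top$$
is positive definite. Indeed, (7) forces $Y\prec Y_0$. Conversely, one can take $Y=Y_0-\delta\sum_iJ^i(J^i)^\top$ with small $\delta>0$. If $\beta$ has simple zeros $\zeta_i$, diagonalizing $J$ shows that $Y_0$ is congruent to the Pick matrix
$$\left(\frac{\phi_i+\overline{\phi_j}}{1-\zeta_i\overline{\zeta_j}}\right)_{i,j},\qquad\phi_i=\frac{\lambda\tau}{\nu}(\zeta_i).\tag{9}$$

### B. Globally Optimal Design

To search over both factors, it suffices to try finitely many $\nu$. Given $\rho\in(0,1]$, $\varepsilon\in(0,1)$ and integers $k\ge1$, $l\ge0$, set $M=\lceil24k(k+l+1)\varepsilon^{-3}\rceil$ and
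$$\mathcal N=\Big\{1-\sum_{j=1}^k\frac{n_j}{M}\rho^j\zeta^j\ :\ n_j\in\mathbb N_0,\ \sum_jn_j<M\Big\}.$$
For $\nu\in\mathcal N$, let $\mathrm{LMI}(\nu)$ consist of (4) and (7) in the unknowns $Y$ and $\lambda\in\mathcal F_\rho$, where $\lambda$ is a polynomial of degree at most $l$.

**Theorem 6.** *If some $\mathrm{LMI}(\nu)$ is feasible, then (8) gives a controller which achieves the rate $\rho$. Conversely, some $\mathrm{LMI}(\nu)$ is feasible in each of the following cases.*

*(a) Some controller is certified at the rate $(1-\varepsilon)\rho$ by a multiplier in $\mathcal M^{k,l}_{(1-\varepsilon)\rho}$.*

*(b) We have $\rho_*<(1-\varepsilon)\rho$ and*
$$k=l\ge\frac{\log(8\varepsilon^{-3})}{-\log\big((1-\varepsilon)^2\rho\big)}.$$

There are at most $M^k$ LMIs, each with two matrix blocks of size at most $2n$. For a fixed number $k$ of anti-causal taps, their number is polynomial in $l$ and $1/\varepsilon$.

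With $k,l$ as in (b), the test either returns a controller with rate $\rho$ or proves $\rho_*\ge(1-\varepsilon)\rho$. If $\rho_*<1$, bisection therefore approximates $\rho_*$ to any relative accuracy. For fixed $\rho<1$ and the smallest such $k$, the number of LMIs is $\exp(O(\log^2(1/\varepsilon)))$, whatever the plant.

### C. The Limit of Convexification

It is natural to ask for a change of variables which makes the two-sided problem as easy as the causal one. The next result excludes this unless P = NP.

**Theorem 7.** *Fix rational $0<m<L$. There is a constant $c$ such that, for plants (2) with rational matrices and scalar $u,y$, it is NP-hard to distinguish between the following cases.*

*(Y) Some controller is certified at the rate $\rho=1-n^{-c}$ by a multiplier in $\mathcal M_\rho^{n,n}$.*

*(N) $\rho_*\ge1$.*

Unless P = NP, the rate $\rho_*$ thus cannot be approximated in time polynomial in the input size and $1/\varepsilon$. Nor can any polynomial-time synthesis test be both sound and at least as strong as the test with $n$ taps on each side.

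For a given controller, the multiplier search in (Y) is an LMI by the KYP lemma. For one-sided multipliers, the joint search is an LMI by Theorem 5. The hardness comes from combining a free controller with two free factors.

## VI. An Illustration

Consider optimization over a communication channel as in [1]. The gradient passes through a first-order channel and an integrator:
$$z=u,\qquad y=\frac{\zeta}{1-\zeta}\cdot\frac{1-a_1\zeta}{1-a_2\zeta}\,w,\qquad a_1=\frac{1+h}{1-h},\quad a_2=\frac{1+\Gamma h}{1-\Gamma h}.\tag{10}$$
Here $\Gamma>1$, $0<h<1/\Gamma$, and the realization is minimal.

**Proposition 8.** *The plant (10) has the following properties.*

*(a) If $\kappa\ge\Gamma$, no causal multiplier certifies any controller at any rate $\rho\le1$.*

*(b) If $\kappa<\Gamma^2$ and $h$ is sufficiently small, then (7) is feasible for some $\rho<1$, with $\lambda=1$ and a first-order filter $\nu$.*

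*(c) If $\kappa\ge\Gamma^2$, then $\rho_*\ge1$.*

Hence, for every $\kappa>1$, there is a channel for which the LMIs of [1] are infeasible at all rates and filter orders, while the anti-causal LMI yields a linearly convergent algorithm. As $h\to0$, anti-causal synthesis reaches the limit $\Gamma^2$ of all LTI controllers, which is a gain margin bound of the type found in [23].

## VII. Conclusions

We have extended multiplier-based algorithm synthesis from causal to arbitrary O'Shea–Zames–Falb multipliers. The problem is convex in either factor, its value is the optimal LTI rate, and it can be solved to any accuracy with finitely many LMIs. The joint problem is NP-hard.

Our optimality statements concern LTI controllers with Kronecker structure and bounds that are uniform in the dimension. The constants in Theorem 6 are worst-case estimates, and a practical implementation would need an adaptive search. Performance objectives and several gradient nonlinearities are not covered.

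## Appendix: Proofs

### A. Proof of Lemma 3

(a) Write $\Pi=\pi_0(1-H)$. The coefficients of $H$ are nonnegative, and $|H(\zeta)|\le H(|\zeta|)<1$ for $\rho\le|\zeta|\le1/\rho$. On this annulus,
$$\log\Pi=\log\pi_0-\sum_{i\ge1}\frac{H^i}{i}=\sum_j\ell_j\zeta^j\tag{11}$$
converges absolutely, with $\ell_j\le0$ for $j\ne0$. Put
$$\lambda=\exp\sum_{j\ge0}\ell_j\zeta^j,\qquad\nu=\exp\sum_{j\ge1}\ell_{-j}\zeta^j .$$
Then $\Pi=\lambda\nu^\sim$, both factors are positive at $1/\rho$, and $1/\lambda$ and $1/\nu$ have nonnegative coefficients.

The identity $\lambda_j=\sum_{i\ge0}\pi_{j+i}[1/\nu]_i$ shows $\lambda_j\le0$ for $j\ge1$ and $\lambda_j=0$ for $j>l$. The factor $\nu$ is treated in the same way. Finally, $\pi_0=\sum_i\lambda_i\nu_i\ge\lambda_0$.

(b) The dilated factors lie in $\mathcal F_{r\rho}$. For $j>0$, their sum in (4) is
$$r^j\Big(\lambda_j\nu_0+\sum_{i\ge1}r^{2i}\lambda_{i+j}\nu_i\Big)\le r^j\sum_{i\ge0}\lambda_{i+j}\nu_i\le0,$$
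because the terms with $i\ge1$ are nonnegative. The case $j<0$ is symmetric. ∎

### B. Proof of Theorem 4

(a) Truncating $\Pi$ far enough preserves (5), so we may assume $\Pi=\lambda\nu^\sim$ as in Lemma 3. Since $\Pi G_\rho=|\nu|^2\Phi$ on $\mathbb T$ for $\Phi=\lambda G_\rho/\nu$, we have $\operatorname{Re}\Phi\ge\delta$ for some $\delta>0$.

Take a trajectory of (3), and pass $\bar q$ and $\bar p$ through $\nu$ and $\lambda$ with zero initial states. Then
$$\sum_{t<T}(\nu\bar q)_t^\top(\lambda\bar p)_t=\sum_{s,s'=0}^{T-1}W_{ss'}q_s^\top p_{s'},\qquad W_{ss'}=\rho^{-s-s'}\sum_{t<T}\nu_{t-s}\lambda_{t-s'}.\tag{12}$$
For $s\ne s'$, the last sum arises from the one for $\pi_{s-s'}$ by dropping nonnegative terms. Hence $W_{ss'}\le0$. This also holds if the formula is extended to $s'<0$, so the row sums satisfy
$$r_s:=\sum_{s'=0}^{T-1}W_{ss'}\ge\sum_{s'=-\infty}^{T-1}W_{ss'}=\rho^{-2s}\lambda(\rho)\sum_{i<T-s}\nu_i\rho^{-i}>0.$$
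By symmetry the column sums are positive too. By (1), the expression (12) equals
$$\sum_sr_sq_s^\top p_s-\sum_{s\ne s'}W_{ss'}q_s^\top(p_s-p_{s'})\ \ge\ \sum_{s,s'}W_{ss'}V_{s'}\ \ge\ 0.$$

Now $\lambda\bar p=-\Phi\nu\bar q+\lambda\bar p^0$, where $\bar p^0$ is the free response. Causality and Parseval's identity give $\delta\|\nu\bar q\|\le\|\lambda\bar p^0\|$ in $\ell_2[0,T)$ for every $T$. Since $1/\nu\in\mathcal R$ and $\mathcal A_\rho$ is Schur, both $\|\bar q\|_{\ell_2}$ and $\sup_t\rho^{-t}\|\xi_t\|$ are bounded by a multiple of $\|\xi_0\|$. The constants do not depend on $d$ or $f$.

(b) The choice $f=\frac m2\|\cdot\|^2$ shows that $\mathcal A_\rho$ is Schur. Suppose that no Laurent polynomial $\Pi\in\mathcal M_\rho$ satisfies (5). In particular $\mathcal B\ne0$.

The convex cone of the functions $\operatorname{Re}(\Pi G_\rho)$ misses the open cone of positive functions in $C(\mathbb T)$. By separation, there is a probability measure $\mu$ with $\int\operatorname{Re}(\Pi G_\rho)\,d\mu\le0$ for all these $\Pi$. Put $g_j=-\operatorname{Re}\int\zeta^jG_\rho\,d\mu$. Then $\sum_{j\ne0}h_jg_j\le g_0$ for all finitely supported $h\ge0$ which obey the two constraints $\sum_{j\ne0}h_j\rho^{\pm j}\le1$.

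Since $h=0$ is a Slater point, Lagrange duality gives $v,v'\ge0$ with $v+v'\le g_0$ and $g_j\le v'\rho^j+v\rho^{-j}$ for $j\neq0$. Hence
$$0\le v\le g_0,\qquad g_j\le(g_0-v)\rho^j+v\rho^{-j}\quad(j\in\mathbb Z).\tag{13}$$

View $L^2(\mu;\mathbb C)$ as a real Hilbert space and define
$$q_t=\rho^t\zeta^{-t},\qquad p_t=-G_\rho q_t,\qquad\xi_t=\rho^{t-1}\zeta^{1-t}(I-\zeta\mathcal A_\rho)^{-1}\mathcal B .$$
With $z_t=\mathcal C\xi_t$ and $w_t=q_t+mz_t$, these signals satisfy the linear equations in (3) and $p_t=Lz_t-w_t$. Moreover $\langle q_s,p_t\rangle=\rho^{s+t}g_{s-t}$, so (13) is exactly (1) for $V_t=v\rho^{2t}$.

For each $T$, the signals up to time $T$ lie in a finite-dimensional subspace. By Lemma 1 they form a trajectory of (3) for some $d$ and $f$. Since $\|\xi_T\|=\rho^T\|\xi_0\|\ne0$ and $T$ is arbitrary, the controller achieves no rate below $\rho$. ∎

### C. Proof of Theorem 5

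By (6), a controller certified by $\lambda\nu^\sim$ exists iff there is an SPR function $\Phi=\lambda G_\rho/\nu$ with $\Phi(J)\nu(J)=\Theta\lambda(J)$. These matrices commute with $J$ and $e$ is cyclic, so the equation is equivalent to $\Phi(J)v_\nu=v_\lambda$. In terms of $S=(1-\Phi)/(1+\Phi)$, the condition reads
$$S\in\mathcal R,\qquad\max_{\mathbb T}|S|<1,\qquad S(J)v_+=v_- .\tag{14}$$
The second inequality in (7) is
$$Y+v_-v_-^\top\prec JYJ^\top+v_+v_+^\top.\tag{15}$$
We connect (14) and (15) by the standard realization argument of Pick interpolation [19], in a strict form which permits eigenvalues of $J$ on $\mathbb T$.

Suppose that (7) holds. By (15), the matrix $(JR\ \ v_+)$ has full row rank, $\|K\|<1$, and
$$JRK_{11}+v_+K_{21}=R,\qquad JRK_{12}+v_+K_{22}=v_- .\tag{16}$$
Since $J$ has spectral radius at most one, the first equation gives
$$R=\sum_{i\ge0}J^iv_+K_{21}K_{11}^i.\tag{17}$$
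The second equation then becomes $S(J)v_+=v_-$ for $S$ in (8). As $\|K\|<1$, this function satisfies (14).

Conversely, suppose that (14) holds. By the strict bounded real lemma, $S$ has a realization $K$ with $\|K\|\le\gamma$ for some $\gamma\in(0,1)$. Define a possibly rectangular $R$ by (17). Then (16) holds, whence
$$RR^\top+v_-v_-^\top\preceq\gamma^2(JRR^\top J^\top+v_+v_+^\top).$$
The vector $v_+=(I+\Phi(J))\nu(J)e/\sqrt2$ is cyclic for $J$, because $(1+\Phi)\nu$ has no zeros in the closed disc. For $0<\delta<1-\gamma^2$, the matrix
$$Y=RR^\top+\delta\sum_{i\ge0}\gamma^{2i}J^iv_+v_+^\top(J^i)^\top$$
is therefore positive definite. It satisfies
$$Y+v_-v_-^\top\preceq\gamma^2JYJ^\top+(\gamma^2+\delta)v_+v_+^\top .$$
Since $(J\ \ v_+)$ has full row rank, (15) follows.

The last assertion of the theorem now follows from Theorem 4 and Lemma 3(a). ∎

### D. Proof of Theorem 6

The first claim follows from Theorems 4 and 5. For the converse, put $r=1-\varepsilon$ and $\rho_1=r^2\rho$. In both cases some controller is certified at the rate $r\rho$ by a Laurent polynomial; in case (b) this is Theorem 4(b). Factor it as $\lambda\nu^\sim$ and let $\Phi=\lambda G_{r\rho}/\nu$.

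*Step 1: a margin which does not depend on the plant.* The function $\Phi$ is SPR and $\Phi(0)$ is real. The Schwarz lemma gives
$$\operatorname{Re}\Phi(r\zeta)\ge\frac{1-r^2}{1+r^2}|\Phi(r\zeta)|\ge\varepsilon|\Phi(r\zeta)|\qquad(\zeta\in\mathbb T).$$
By Lemma 3(b), the dilated factors define a multiplier in $\mathcal M_{\rho_1}$, which we normalize to $\Pi=1-H$ with $\pi_0=1$. Since $G_\rho(\zeta)=G_{r\rho}(r\zeta)$, we obtain $\operatorname{Re}(\Pi G_\rho)\ge\varepsilon|\Pi||G_\rho|>0$ on $\mathbb T$.

The inequality $H(\rho_1)+H(1/\rho_1)<2$ implies $\|H\|_{\rho_1}<2$ and $H(1)\le2\rho_1/(1+\rho_1^2)$. Thus $|\Pi|\ge(1-\rho_1)^2/2\ge\varepsilon^2/2$ on $\mathbb T$. Consequently, every member of $\mathcal M_\rho$ whose distance from $\Pi$ on $\mathbb T$ is less than $\varepsilon^3/2$ certifies the controller at the rate $\rho$.

*Step 2: truncation.* Let $\Pi_1\in\mathcal M_\rho^{k,l}$ be the truncation of $\Pi$. In case (a), $\Pi_1=\Pi$. In case (b), $|\Pi_1-\Pi|\le2\rho_1^k\le\varepsilon^3/4$ on $\mathbb T$.

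*Step 3: rounding.* Put $\delta=\varepsilon^3/12$, $\eta=\delta/(k+l+1)$ and
$$\Pi_2=(1-\delta)\Pi_1+\delta-\eta\sum_{-k\le j\le l,\ j\ne0}\rho^{|j|}\zeta^j .$$
Then $|\Pi_2-\Pi_1|\le2\delta$ on $\mathbb T$, and $\Pi_2(\rho^{\pm1})>\eta$. Also $[\Pi_2]_j\le-\eta\rho^{|j|}$ for all nonzero $j\in[-k,l]$. Hence every real Laurent polynomial with exponents in $[-k,l]$ and within $\|\cdot\|_\rho$-distance $\eta$ of $\Pi_2$ lies in $\mathcal M_\rho$.

Factor $\Pi_2=\hat\lambda\hat\nu^\sim$ by Lemma 3(a). Since $\hat\lambda_0\le1$, we have $\|\hat\lambda\|_\rho<2$. Rounding the numbers $-\hat\nu_j\rho^{-j}$, $j\ge1$, down to multiples of $1/M$ gives $\check\nu\in\mathcal N$ with
$$\|\hat\lambda\check\nu^\sim-\Pi_2\|_\rho<2k/M\le\eta .$$
So $(\hat\lambda,\check\nu)$ is admissible. On $\mathbb T$ its product differs from $\Pi$ by less than $\varepsilon^3/4+3\delta=\varepsilon^3/2$. By Step 1 and Theorem 5, $\mathrm{LMI}(\check\nu)$ is feasible. ∎

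### E. Proof of Theorem 7

We use two published results.

- It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [20].
- If a probability distribution on $\mathbb Z$ has all atoms at most $1/2$, then all atoms of its $i$-fold convolution are $O(i^{-1/2})$, with an absolute constant. This is a case of the Kolmogorov–Rogozin inequality [21].

We construct a plant whose zeros at roots of unity force the multiplier to encode a fractional triangle partition. This step draws on the phase limitations studied in [22]. A double zero at $\zeta=0$ then forces the partition to be integral. All implied constants below are absolute.

*Step 1: encoding the graph.* Label each of the three parts by $\{1,\dots,s\}$. By adding isolated vertices, we may take $s$ larger than any fixed constant.

A *fractional partition* is a function $x\ge0$ on $\{1,\dots,s\}^3$ with the following property. For two vertices in different parts, the sum of $x$ over the triples containing both is $1$ if they are adjacent and $0$ otherwise. Triangle partitions are the $0/1$-valued fractional partitions.

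By linear programming, we may restrict attention to graphs with a known fractional partition $x^0$. The number $E=\sum x^0\le s^2$ counts the edges between any two parts, and we may assume $E\ge2$.

Choose three distinct primes between $2s$ and $16s$, and let $P$ be their product. Identify $\mathbb Z_P$ with triples of residues. A *line* is a subset of $\mathbb Z_P$ obtained by fixing two coordinates. For a fractional partition $x$, define a probability distribution on $\mathbb Z_P$ by
$$\sigma_x(g)=\sigma_x(-g)=\frac{x(g)}{2E}\qquad(g\in\{1,\dots,s\}^3),$$
and by zero elsewhere. The line sums of $2E\sigma_x$ are $0$ or $1$ and do not depend on $x$.

For $\chi^P=1$ write $\hat\sigma(\chi)=\sum_g\sigma(g)\chi^g$. Let $X$ be the set of non-primitive $P$-th roots of unity. The line sums of $\sigma$ determine $\hat\sigma$ on $X$. Conversely, each line sum is an average of numbers $\hat\sigma(\chi)\chi^{-g}$ with $\chi\in X$.

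Thus $\gamma(\chi):=\hat\sigma_x(\chi)$ is independent of $x$ for $\chi\in X$. It is real, and $\gamma(1)=1$. Since $P$ is odd and $\sigma_x$ is supported on units of $\mathbb Z_P$,
$$|\gamma(\chi)|\le\cos(\pi/P)\qquad(\chi\in X\setminus\{1\}).\tag{18}$$

*Step 2: the plant.* Put
$$b=5P^{10},\qquad N=bP,\qquad\eta=b^{-5},\qquad F_0=\frac1{4E}-P^{-4}.$$
We mark some $N$-th roots of unity $\omega$ and give them signs $\varsigma(\omega)$.

- Mark $e^{2\pi\mathrm i/b}$ with the sign $+1$.
- From each conjugate pair in $X\setminus\{1\}$ choose one $\chi$. In the regular $b$-gon $\{\omega:\omega^b=\chi\}$, mark four consecutive vertices of a regular pentagon with the signs $+,-,+,-$.
- Mark the conjugates of all these points with the opposite signs.

For marked $\omega$ let $W(\omega)=1-\omega\gamma(\omega^b)$. Using (18), we have $1/b\le|W(\omega)|\le2$.

Since $N$ is odd, squaring permutes the $N$-th roots of unity. An inverse discrete Fourier transform followed by rounding gives, in polynomial time, a polynomial $\tau$ with rational coefficients and degree at most $N+1$ such that
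$$\tau(0)=1,\qquad\tau'(0)=2+F_0,$$
$$\big|\tau(\omega^2)-(\eta+\mathrm i\varsigma(\omega))\overline{W(\omega)}\big|\le\eta^3\qquad(\omega\text{ marked}),\tag{19}$$
and $|\tau(\omega^2)-1|\le\eta^3$ at the unmarked roots. The plant is
$$(L-m)z=(1-\tau)q+(1-\zeta^N)u,\qquad y=\zeta^2q,\qquad q=w-mz.$$
Shift registers for $q$ and $u$ realize it in the form (2) with $n=2N+1$. With $q$ as input, the plant is nilpotent and $y$ does not depend on $u$. The attainable functions are therefore
$$G_\rho(\zeta)\in\tau(\zeta/\rho)+\zeta^2(\zeta^N-\rho^N)\mathcal R.\tag{20}$$

*Step 3: the constraint at the origin.* For a Laurent series $H$ with nonnegative coefficients and $H(1)<1$, define
$$F(H)=\sum_{i\ge1}\frac{[H^i]_1-[H^i]_{-1}}{i}.$$
If $1-H=\lambda\nu^\sim$ as in Lemma 3 and $\Phi=\lambda G_\rho/\nu$, then (11) and (20) give
$$\Phi'(0)/\Phi(0)=(2+F_0)/\rho-F(H).\tag{21}$$

Call an exponent $j$ *good* if $2j\equiv1\pmod b$, and give it the label $(2j-1)/b\in\mathbb Z_P$. Let $\sigma_H(g)$ be the sum of the coefficients of $H$ with label $g$, and let $\theta=1-\sum_g\sigma_H(g)$. The other coefficients have total mass at most $\theta$, so
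$$|H(\omega^2)-\omega\hat\sigma_H(\omega^b)|\le\theta\qquad(\omega^N=1).\tag{22}$$
We claim that $\theta\le b^{-2}$ and $\sigma_H\le1/3$ imply
$$F(H)=\tfrac12[H^2]_1+O(P^{-5})\le\tfrac12\sum_g\sigma_H(g)^2+O(P^{-5}).\tag{23}$$

Indeed, a sum of $i$ good exponents can equal $\pm1$ only if $i\equiv\pm2\pmod b$. For $i\le b-3$, all coefficients $[H^i]_{\pm1}$ other than $[H^2]_1$ are thus at most $i\theta$. They contribute $O(1/b)$ to $F(H)$.

For $i\ge b-2$, the Kolmogorov–Rogozin inequality applies to $H/H(1)$. These terms contribute $O(\sum_{i\ge b-2}i^{-3/2})=O(P^{-5})$.

Finally, $j$ is good iff $1-j$ is good, and their labels are opposite. Hence
$$[H^2]_1\le\sum_g\sigma_H(g)\sigma_H(-g)+\theta^2\le\sum_g\sigma_H(g)^2+\theta^2,$$
which proves (23).

*Step 4: a triangle partition implies (Y).* Let $x$ be a triangle partition. Represent each $g$ in the support of $\sigma_x$ by its odd representative in $(-P,P)$, and set
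$$H=(1-\eta^2)\sum_g\sigma_x(g)\zeta^{(1+bg)/2},\qquad\Pi=1-H.$$
For $\rho=1-n^{-c}$ with $c\ge12$, we have $\Pi\in\mathcal M_\rho^{N,N}$. Here $\theta=\eta^2$ and $[H^2]_1=(1-\eta^2)^2/(2E)$. By (23),
$$c_1:=(2+F_0)/\rho-F(H)=2-P^{-4}+O(P^{-5}).$$

At marked roots, $\Pi(\omega^2)=W(\omega)+O(\eta^2)$, so (19) gives $\operatorname{Re}(\Pi\tau)(\omega^2)\ge\eta b^{-2}-O(\eta^2)$. At unmarked roots we use $\operatorname{Re}\Pi\ge\eta^2$. Altogether, $\operatorname{Re}(\Pi\tau)\ge\eta^2/2$ at all $N$-th roots of unity.

Factor $\Pi=\lambda\nu^\sim$ by Lemma 3(a). Since $\lambda(1)\nu(1)=\eta^2$ and both values are at most one, we have $\eta^2\le|\lambda|,|\nu|\le2$ on the closed disc. Both degrees are at most $N$. Thus $\varphi=\lambda/(\lambda_0\nu)$ and $\varphi'$ are bounded there by $n^{O(1)}$, independently of $c$. Moreover $\operatorname{Re}(\varphi\tau)\ge\eta^2/8$ at the $N$-th roots of unity $\alpha$. For large $c$, the numbers $\phi_\alpha=\varphi(\rho\alpha)\tau(\alpha)$ therefore satisfy $\operatorname{Re}\phi_\alpha\ge\eta^2/16$.

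By (20), $J$ is Schur, with a Jordan block of size two at zero and simple eigenvalues $\rho\alpha$. After a congruence with $\nu(J)^{-1}$, a positive scaling and a change to Jordan coordinates, the matrix $Y_0$ of Sec. V-A becomes
$$\begin{pmatrix}\Lambda_0&\Lambda_1\\\Lambda_1^*&\Lambda_2\end{pmatrix},\qquad\Lambda_0=\begin{pmatrix}2&c_1\\c_1&2\end{pmatrix},\qquad\Lambda_2=\left(\frac{\phi_\alpha+\overline{\phi_{\alpha'}}}{1-\rho^2\alpha\overline{\alpha'}}\right)_{\alpha,\alpha'}.$$
Column $\alpha$ of $\Lambda_1$ has the entries $1+\overline{\phi_\alpha}$ and $c_1+\rho\bar\alpha(1+\overline{\phi_\alpha})$.

We have $\Lambda_0\succeq\frac12P^{-4}I$. The entries of $\Lambda_1$ and the off-diagonal entries of $\Lambda_2$ are bounded by $n^{O(1)}$, independently of $c$. The diagonal entries of $\Lambda_2$ are at least $\eta^2n^c/16$. For a sufficiently large absolute constant $c$, the Schur complement of $\Lambda_0$ is strictly diagonally dominant with positive diagonal. Hence $Y_0\succ0$, and Theorem 5 gives (Y).

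*Step 5: $\rho_*<1$ implies a triangle partition.* By Theorem 4(b), some controller is certified at the rate $1$ by a Laurent polynomial $\Pi=1-H_0-H_1$, where $H_0$ collects the nonzero exponents divisible by $b$. Write
$$\Pi=(1-H_0)(1-H),\qquad H=H_1\sum_{i\ge0}H_0^i .$$
Then $H$ has nonnegative coefficients, which vanish at the multiples of $b$, and $H(1)<1$. Since $\log(1-H_0)$ is a series in $\zeta^b$, we have $F(H_0+H_1)=F(H)$. Every SPR function satisfies $\Phi'(0)\le2\Phi(0)$ by the Schwarz lemma, so (21) yields
$$F(H)\ge F_0.\tag{24}$$

By (5) and (20), $\operatorname{Re}(\Pi\tau)>0$ at the $N$-th roots of unity. Let $e^{\mathrm i\psi}$ be the phase of $1-H_0(\omega^2)$, which depends only on $\chi=\omega^b$. Dividing by $|1-H_0(\omega^2)|$ and using (19), we obtain
$$\varsigma(\omega)\operatorname{Im}\Big(e^{\mathrm i\psi}(1-H(\omega^2))\overline{W(\omega)}\Big)\le6\eta\qquad(\omega\text{ marked}).\tag{25}$$

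First take $\omega=e^{2\pi\mathrm i/b}$, for which $\psi=0$. The number $1-H(\omega^2)$ is a convex combination of $1$ and the numbers $1-\omega^j$, $1\le j<b$, with weight $1-\theta$ on $j=1$. We have $\operatorname{Im}(1-\bar\omega)=\sin(2\pi/b)$ and
$$\operatorname{Im}\big((1-\omega^j)(1-\bar\omega)\big)=4\sin\frac{\pi j}b\,\sin\frac\pi b\,\sin\frac{\pi(j-1)}b .$$
The value for $j=1$ is zero, and all the others are at least $32b^{-3}$. So (25) gives $\theta\le b^{-2}$.

Next take a chosen $\chi\in X\setminus\{1\}$, and abbreviate $\hat\sigma=\hat\sigma_H(\chi)$ and $\gamma=\gamma(\chi)$. On $\mathbb T$, the expression $\operatorname{Im}\big(e^{\mathrm i\psi}(1-\omega\hat\sigma)(1-\bar\omega\gamma)\big)$ equals the real-affine function
$$U(\omega)=\operatorname{Im}\big(e^{\mathrm i\psi}(1+\hat\sigma\gamma)\big)-\operatorname{Im}\big((e^{\mathrm i\psi}\hat\sigma-e^{-\mathrm i\psi}\gamma)\omega\big).$$
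By (22) and (25), $\varsigma U\le O(b^{-2})$ at the four marked points. The diagonals of their quadrilateral cross, so a combination of these four values with fixed positive weights vanishes. All four values are therefore $O(b^{-2})$ in modulus, and so are the coefficients of $U$. This gives
$$e^{\mathrm i\psi}\hat\sigma=e^{-\mathrm i\psi}\gamma+O(b^{-2}),\qquad(1-\gamma^2)\sin\psi=O(b^{-2}).$$
By (18), $1-\gamma^2\ge4P^{-2}$, and hence $\hat\sigma=\gamma+O(1/b)$. By conjugation and $\hat\sigma_H(1)=1-\theta$, this estimate holds on all of $X$.

The line sums of $\sigma_H$ thus differ from those of $\sigma_{x^0}$ by $O(1/b)$. In particular $\sigma_H\le1/(2E)+O(1/b)\le1/3$. Now (23) and (24) show
$$\sum_g\sigma_H(g)^2\ge\frac1{2E}-3P^{-4}.$$
Put $x=2E\sigma_H$. Since $\sum_gx(g)\le2E$ and $E\le P$, we get $\sum_gx(g)(1-x(g))\le12P^{-2}$. Each term is at least $-O(P/b)$, so each $x(g)$ lies within $O(P^{-2})$ of $\{0,1\}$.

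Rounding $x$ changes every line sum by $O(1/P)$. By integrality, the rounded function has exactly the line sums of $2E\sigma_{x^0}$. These force its support into $\pm\{1,\dots,s\}^3$, and its restriction to $\{1,\dots,s\}^3$ is a triangle partition.

Hence graphs with a triangle partition lead to (Y), and all others lead to (N). ∎

### F. Proof of Proposition 8

We have $G_\rho=\kappa+(1-\kappa)S_\rho$, where $S_\rho$ is the weighted sensitivity function of the loop with $w=mz$. Internal stability is equivalent to $S_\rho\in\mathcal R$ taking the value $0$ at the unstable poles of the weighted plant and $1$ at its unstable zeros, including $\zeta=0$ [23]. So (6) reads
$$G_\rho(0)=G_\rho(\rho/a_1)=1,\qquad G_\rho(\rho/a_2)=G_\rho(\rho)=\kappa .$$
In the coordinate $s=(1-\zeta)/(1+\zeta)$, the points $0$, $1/a_1$, $1/a_2$ become $1$, $h$, $\Gamma h$. Let $g$ be bounded and analytic on the disc, real on the real axis, and of positive real part. The Schwarz–Pick lemma gives
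$$g(1/a_2)/g(1/a_1)<\Gamma.\tag{26}$$

(a) If a causal $\lambda$ certifies a controller, apply (26) to $g(\zeta)=(\lambda G_\rho)(\rho\zeta)$. Since $\lambda$ is positive and nonincreasing on $[0,1]$, the ratio in (26) is at least $\kappa$. Thus $\kappa<\Gamma$.

(b) Choose $\sigma_1>0$ small and $\sigma_2>\sigma_1$ large, so that
$$\phi_1=\frac{1+\sigma_2}{1+\sigma_1},\qquad\phi_2=\kappa\,\frac{\Gamma+\sigma_2}{\Gamma+\sigma_1}$$
satisfy $1/\Gamma<\phi_2/\phi_1<\Gamma$. This is possible because the ratio tends to $\kappa/\Gamma$.

Put $\nu=(s+\sigma_1h)/(s+\sigma_2h)$. For $h<1/\sigma_2$, it is a positive multiple of $(1-\theta_1\zeta)/(1-\theta_2\zeta)$ with $0<\theta_2<\theta_1<1$. Hence $\nu\in\mathcal F_\rho$ for $\rho>\theta_1$.

For $\rho=1$ and $\lambda=1$, the Pick matrix (9) of the three interior nodes is diagonally congruent to
$$\Big((\phi_i+\phi_j)\frac{\sqrt{s_is_j}}{s_i+s_j}\Big)_{i,j=0}^2,\qquad(s_0,s_1,s_2)=(1,h,\Gamma h),\quad\phi_0=\frac{1+\sigma_2h}{1+\sigma_1h}.$$
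As $h\to0$, this tends to the direct sum of $1$ and a $2\times2$ block. That block is positive definite because $1/\Gamma<\phi_2/\phi_1<\Gamma$.

Fix a small $h$ and let $\rho\uparrow1$. In the full matrix (9), the diagonal entry of the fourth node $\rho$ tends to $+\infty$, while all other entries converge. So (7) is feasible for some $\rho<1$.

(c) If $\rho_*<1$, some controller is certified at the rate $1$ by $\Pi=\lambda\nu^\sim$ as in Lemma 3. Then $G_1=\Phi\nu/\lambda$ with $\Phi$ SPR, so $G_1$ has an analytic logarithm which is real on $[-1,1]$. By (11), its imaginary part on $\mathbb T$ is $\arg\Phi-\arg\Pi\in(-\pi,\pi)$. Hence (26) applies to $\sqrt{G_1}$ and gives $\sqrt\kappa<\Gamma$. ∎
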